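\documentclass{amsart}
\usepackage{amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\bH{\mathbf{H}}
\def\y{\mathbf{y}}
\def\f{\mathbf{f}}
\def\supp{{\rm supp}\,}
\def\co{{\rm co}}

\begin{document}

\title[The smallest interval from moments]{Recovering the smallest
supporting interval from moments: a short proof and the exact hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's theorem on computing the smallest box around the support of a
measure is false without a hypothesis on the measure. We give (a) a short
proof, using only the eigenvectors of a symmetric matrix and Helly's
selection theorem, that covers every measure for which the theorem is true,
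and (b) an elementary description of those measures.
\end{abstract}

\maketitle

\section{Introduction}

Locating a measure from its moments is a basic inverse problem, and its
crudest version asks for the smallest box that contains the support. For a
measure $\mu$ on the line, Lasserre \cite{lasserre} defines intervals
$[a_d,b_d]$, $d\in\N$, by two semidefinite programs in one variable. His main
theorem \cite[Theorem 3.3]{lasserre} asserts that these programs have optimal
solutions, that the intervals increase, and that their limit $[a^*,b^*]$ is
the smallest closed interval containing $\supp\mu$. The proof invokes
Tchakaloff's theorem and the solution of the moment problem on a half-line.
For compactly supported or exponentially weighted measures, see also
\cite{newlook}.

The closest earlier work is classical. When $\supp\mu$ is infinite, $a_d$ and
$b_d$ are the extreme zeros of the orthogonal polynomial of degree $d+1$; see
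de Klerk and Laurent \cite{dkl} for this link. So $[a^*,b^*]$ is the
{\it true interval of orthogonality}, which is known to support a measure with
the same moments as $\mu$; see Chihara \cite{chihara-book} or Koornwinder
\cite[\S 8.1]{koornwinder}. This is usually proved by passing to the limit in
Gaussian quadrature, or with the Friedrichs extension of an unbounded operator
as in Simon \cite{simon}. If the interval is not the whole line, that measure
is unique; see Chihara \cite{chihara} and Simon \cite{simon}.

{\bf Contribution.}
The last assertion of \cite[Theorem 3.3]{lasserre} is made for every measure
with finite moments, and {\em in that generality it is false}: two measures
can have the same moments and different smallest intervals (Example
\ref{ex}). So we cannot prove the statement as printed. We prove the first two
assertions for every nonzero $\mu$, and the last one for {\em every $\mu$ for
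which it holds} (Theorem \ref{main}). This includes all measures determined by
their moments, with no growth condition.

The whole proof consists of Proposition \ref{prop} and one passage to the
limit. Unlike \cite{lasserre}, it quotes neither Tchakaloff's theorem nor any
theorem on the moment problem. It keeps the classical plan of taking a limit
of finitely supported measures, but it drops the orthogonal polynomials, the
location and interlacing of their zeros, the identification of $a_d$ and $b_d$
with zeros, the quadrature theorem, and the separate case of finite support.
In their place we use one symmetric matrix $T$ and the evident identity
$T^k1=x^k$, $k\leq d$. Reading weights off eigenvectors is a known device; see
Golub and Welsch \cite{gw}, and \cite[\S 5]{simon} for finite matrix
approximations. What we claim is economy of proof, and not a new fact about
the moment problem.

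The same matrix gives a short proof of the uniqueness result above (Theorem
\ref{converse}). There a single explicit polynomial, in the spirit of the
majorants of Chebyshev, Markov and Stieltjes, replaces the analysis of
recurrences in \cite{chihara} and of self-adjoint extensions in \cite{simon}.

\section{Notation and definitions}

Measures are positive Borel measures, and $\R[x]_d$ is the space of real
polynomials of degree at most $d$. We write $[a,b]$ for
$\{x\in\R: a\leq x\leq b\}$, also when $a=-\infty$ or $b=+\infty$. For a
nonzero measure $\rho$ on $\R$, let $\co(\rho)$ be the smallest closed
interval that contains $\supp\rho$.

\medskip
\noindent{\bf Representing measures.}
Fix a nonzero measure $\mu$ on $\R$ whose moments $y_k=\int x^k\,d\mu$,
$k\in\N=\{0,1,\ldots\}$, are all finite. Any measure with the moments
$\y=(y_k)$ is called a {\it representing measure}. If $\mu$ is the only one,
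it is {\it determinate}.

\medskip
\noindent{\bf Localizing matrix.}
For $a\in\R$ put $\theta_a(x)=x-a$ and
\[\bH_d(\pm\theta_a\,\y)\,=\,\pm\,(y_{i+j+1}-a\,y_{i+j})_{0\leq i,j\leq d}.\]
If $f\in\R[x]_d$ has coefficient vector $\f$, then for every representing
measure $\rho$,
\begin{equation}
\label{local}
\f^T\,\bH_d(\theta_a\,\y)\,\f\,=\,\int (x-a)\,f(x)^2\,d\rho(x).
\end{equation}
The symbol $\succeq0$ means positive semidefinite.

\medskip
\noindent{\bf Vague convergence.}
Finite measures $\nu_d$ on a closed interval $I$ converge {\it vaguely} to a
locally finite measure $\nu$ on $I$ if $\int g\,d\nu_d\to\int g\,d\nu$ for all
continuous $g$ with compact support. We use two textbook facts about a
sequence whose total masses are at most $M<\infty$.
\begin{itemize}
\item[(H1)] Some subsequence converges vaguely (Helly's selection theorem).
\item[(H2)] If $\nu_d\to\nu$ vaguely, then $\nu(I)\leq M$, and
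$\int g\,d\nu_d\to\int g\,d\nu$ for all continuous $g$ that vanish at
infinity.
\end{itemize}
For (H2), test against cutoff functions increasing to $1$, and then
approximate $g$ uniformly by functions with compact support.

\section{Main result}

A measure on $\R^n$ is supported in a box exactly when each marginal is
supported in the corresponding side. So the smallest box is the product of the
smallest intervals of the marginals, and it suffices to treat the measure
$\mu$ on $\R$. The programs of \cite{lasserre} are\footnote{We correct two
misprints in \cite{lasserre}: the sign of $\theta_b$ in (3.8), and
$b_d\uparrow a^*$ in Theorem 3.3(ii). The zero measure is excluded because
both programs are then unbounded.}
\begin{equation}
\label{sdp}
a_d=\max\,\{a:\bH_d(\theta_a\,\y)\succeq0\},\qquad
b_d=\min\,\{b:\bH_d(-\theta_b\,\y)\succeq0\}.
\end{equation}

\subsection{Inner bounds}

\begin{prop}
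\label{prop}
For every $d\in\N$ the programs \eqref{sdp} have optimal solutions
$a_d\leq b_d$. Moreover:

{\rm (i)} $[a_d,b_d]\subseteq[a_{d+1},b_{d+1}]\subseteq\co(\rho)$ for every
representing measure $\rho$.

{\rm (ii)} Some measure $\nu_d$ on $[a_d,b_d]$ satisfies
$\int x^k\,d\nu_d=y_k$ for $0\leq k\leq d$.
\end{prop}

\begin{proof}
Let $V$ be the span of $1,x,\ldots,x^d$ in the real space $L^2(\mu)$. For
$f\in V$, let $Tf$ be the orthogonal projection of $xf$ onto $V$. Then
\begin{equation}
\label{T}
\langle Tf,g\rangle=\int xfg\,d\mu\quad(f,g\in V),\qquad\quad
T^k1=x^k\quad(0\leq k\leq d).
\end{equation}
So $T$ is symmetric and has an orthonormal basis of eigenvectors
$e_0,\ldots,e_m$, $m\leq d$, with eigenvalues
$\lambda_0\leq\cdots\leq\lambda_m$. By \eqref{local}, the constraints in
\eqref{sdp} say that $T-a\succeq0$ and $b-T\succeq0$. Hence $a_d=\lambda_0$
and $b_d=\lambda_m$.

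(i) Each matrix at step $d$ is a principal submatrix of the corresponding one
at step $d+1$, which gives the first inclusion. By \eqref{local}, a finite
left (resp.\ right) end point of $\co(\rho)$ is always feasible for the first
(resp.\ second) program, which gives the other.

(ii) Put the mass $\langle 1,e_j\rangle^2$ at $\lambda_j$, for each $j$. For
$k\leq d$, \eqref{T} gives
\[\int x^k\,d\nu_d\,=\,\sum_j\lambda_j^k\,\langle 1,e_j\rangle^2
\,=\,\langle T^k1,1\rangle\,=\,\langle x^k,1\rangle\,=\,y_k.\qedhere\]
\end{proof}

\subsection{The smallest interval}

\begin{thm}
\label{main}
Let $\mu$ be a nonzero measure on $\R$ with all moments finite.

{\rm (i)} The optimal solutions of \eqref{sdp} exist, and
$a_d\downarrow a^*\geq-\infty$, $b_d\uparrow b^*\leq+\infty$.

{\rm (ii)} $[a^*,b^*]$ is the smallest closed interval that supports a
representing measure.

{\rm (iii)} $[a^*,b^*]=\co(\mu)$ if and only if no representing measure is
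supported in a proper closed subinterval of $\co(\mu)$. In particular,
equality holds if $\mu$ is the only representing measure supported in
$\co(\mu)$, and so whenever $\mu$ is determinate.
\end{thm}

\begin{proof}
Proposition \ref{prop} gives (i), and shows that $[a^*,b^*]\subseteq\co(\rho)$
for every representing measure $\rho$. As (iii) follows at once from (ii), it
remains to find a representing measure on $[a^*,b^*]$.

The measures $\nu_d$ are supported in $[a^*,b^*]$ and have mass $y_0$. By
(H1), they converge vaguely along a subsequence to a measure $\nu$ on
$[a^*,b^*]$. Fix $k$ and let $w=1+x^{2k+2}$. Along the same subsequence
$w\,\nu_d\to w\,\nu$ vaguely, and $w\,\nu_d$ has mass $y_0+y_{2k+2}$ once
$d\geq 2k+2$. So (H2), applied to these measures with $g=x^k/w$, yields
\[\int x^k\,d\nu\,=\,\lim\int x^k\,d\nu_d\,=\,y_k.\qedhere\]
\end{proof}

This completes the proof of the corrected theorem. Nothing below is needed
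for it.

\begin{rem}
For compact support, the familiar power method makes even the limit measure
unnecessary. Let $\inf\supp\mu<a'<a<c$ with $\supp\mu\subseteq(-\infty,c]$.
Then
\[\int(x-a)(c-x)^{2d}\,d\mu\,\leq\,
y_0\,(c-a)^{2d+1}-\mu((-\infty,a'])\,(a-a')\,(c-a')^{2d},\]
which is negative for large $d$. By \eqref{local}, $a_d<a$ for such $d$, and
so $a^*=\inf\supp\mu$. The other end point is symmetric. This also proves
\cite[Corollary 3.4]{lasserre}, whose program in two variables splits into the
two programs \eqref{sdp}.
\end{rem}

\subsection{The role of determinacy}

The proof in \cite{lasserre} infers $\supp\mu\subseteq[a,+\infty)$ from
$\bH_d(\theta_a\,\y)\succeq0$ for all $d$. That condition places {\em some}
representing measure on $[a,+\infty)$, but it need not be $\mu$. The following
is a version of a well-known way to build measures with equal moments from
Euler's product.

\begin{ex}
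\label{ex}
The entire function $F(z)=\prod_{j\geq0}(1+2^{-j}z)=\sum_{\ell\geq0}c_\ell
z^\ell$ has positive coefficients. With $\delta_x$ the unit mass at $x$, let
\[\mu\,=\sum_{\ell\ {\rm even}}c_\ell\,\delta_{2^\ell},\qquad
\rho\,=\sum_{\ell\ {\rm odd}}c_\ell\,\delta_{2^\ell}.\]
For each $k\in\N$, their moments of order $k$ have sum $F(2^k)<\infty$ and
difference $F(-2^k)=0$. So $\rho$ is a representing measure supported in
$[2,+\infty)$, and $a^*\geq2$ by Proposition \ref{prop}(i). But
$\mu(\{1\})=1$, and so $\supp\mu\not\subseteq[a^*,b^*]$.
\end{ex}

In fact the uniqueness condition in Theorem \ref{main}(iii) is necessary,
except when $[a^*,b^*]$ is the whole line.

\begin{thm}
\label{converse}
If $[a^*,b^*]\neq\R$, then only one representing measure is supported in
$[a^*,b^*]$. Consequently, $[a^*,b^*]=\co(\mu)$ if and only if
$[a^*,b^*]=\R$ or $\mu$ is the only representing measure supported in
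$\co(\mu)$.
\end{thm}

\begin{proof}
The second statement follows from the first and Theorem \ref{main}. For the
first, reflect and translate so that $a^*=0$. Fix $t>0$ and $d\in\N$, keep
the notation of the proof of Proposition \ref{prop}, and let
\[r(x)\,=\,\prod_{j=1}^m\frac{\lambda_j-x}{\lambda_j+t}\,\in\,\R[x]_d.\]
Since $0\leq a_d=\lambda_0\leq\lambda_j$, we have $0\leq r(\lambda_0)\leq1$.
Since $r$ vanishes at $\lambda_1,\ldots,\lambda_m$, \eqref{T} gives
$r=r(T)1=r(\lambda_0)\langle 1,e_0\rangle e_0$ in $V$. Therefore
\[\int xr^2\,d\mu\,=\,\langle Tr,r\rangle
\,=\,a_d\,r(\lambda_0)^2\langle 1,e_0\rangle^2\,\leq\,a_d\,y_0.\]
Next, $r(-t)=1$, so $q(x)=(t+xr(x)^2)/(t(x+t))$ is a polynomial, and
\[0\,\leq\,q(x)-\frac{1}{x+t}\,\leq\,\frac{x\,r(x)^2}{t^2}\qquad(x\geq0).\]
Integrate against a representing measure $\rho$ on $[0,+\infty)$. Polynomials
have the same integral under $\rho$ and $\mu$, so
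\[0\,\leq\,\int q\,d\mu-\int\frac{d\rho(x)}{x+t}\,\leq\,\frac{a_d\,y_0}{t^2}.\]
Thus the values of $\int(x+t)^{-1}d\rho$ for two such measures differ by at
most $a_dy_0/t^2$. As $a_d\to0$, they agree for all $t>0$. Differentiating at
$t=1$ shows that the two measures, which have equal mass, give the same
integral to each power of $u=1/(1+x)$. By the Weierstrass approximation
theorem, their images in $[0,1]$ under $u$ coincide. Since $u$ is a
homeomorphism of $[0,+\infty)$ onto $(0,1]$, the measures coincide.
\end{proof}

\subsection{Duality}

The duals of \eqref{sdp} minimize and maximize $\int x\sigma\,d\mu$ over sums
of squares $\sigma=\sum_\ell f_\ell^2$, with $f_\ell\in\R[x]_d$ and
$\int\sigma\,d\mu=1$. For any such $\sigma$, \eqref{T} gives
\[a_d\,\leq\,\sum_\ell\langle Tf_\ell,f_\ell\rangle
\,=\,\int x\sigma\,d\mu\,\leq\,b_d,\]
with equality on the left for $\sigma=e_0^2$ and on the right for
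$\sigma=e_m^2$ (the optimality of a squared eigenvector is also noted in
\cite[\S 1]{dkl}). So both duals attain their optimum, there is no duality
gap, and
\[\int(x-a_d)\,e_0^2\,d\mu\,=\,\int(b_d-x)\,e_m^2\,d\mu\,=\,0.\]
This is \cite[Theorem 3.5]{lasserre}, without its assumption that the moment
matrices are positive definite.

\end{document}
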